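# A critical discount factor for budget balance in smooth Markov environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when outcome efficiency, periodic ex-post incentive compatibility and exact budget balance can hold together over an infinite horizon. Types lie in compact convex sets and follow independent Markov processes whose densities are smooth, positive and unaffected by actions. For a generic transition kernel we identify a critical discount factor. Below it, the static impossibility theorems remain in force. Above it, bets on each player's own next report deliver all three properties in sufficiently large public good and exchange economies, provided that valuations are smooth, strongly concave and satisfy a sorting condition. The critical value exceeds one for monotone scalar processes, but it can be arbitrarily close to zero. For bilateral trade with overlapping values and costs, the three properties are compatible in some environment of this class if and only if the discount factor exceeds one half.

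Keywords: Groves mechanism, dynamic mechanism design, budget balance, ex-post incentive compatibility, impulse response

## 1 Introduction

The uniqueness of Groves mechanisms matters chiefly for what it rules out. By Green and Laffont (1977) and Holmström (1979), an outcome efficient and dominant strategy incentive compatible mechanism on a sufficiently connected domain must use Groves transfers. These transfers typically cannot sum to zero. Outcome efficiency, dominant strategy incentives and budget balance are therefore incompatible, both for public goods (Green and Laffont 1979, Walker 1980) and for exchange (Hurwicz and Walker 1990).

The same conflict appears in dynamic mechanism design. The dynamic pivot mechanism of Bergemann and Välimäki (2010) has periodic ex-post incentives but does not balance the budget. Athey and Segal (2013) balance the budget by weakening the incentives to Bayesian ones. Athey and Miller (2007) and Miller (2012) establish the incompatibility when types are independent over time, and Lamba (2022, Section 7.1) takes their results to leave no hope for Markov types. Cavallo (2008) proves the uniqueness of dynamic Groves mechanisms on unrestricted domains. Yoon (2020), our starting point, studies restricted domains with stationary transfers and regularity conditions on total valuations. His motivation is that uniqueness lets a designer who wants budget balance or individual rationality confine the search to Groves mechanisms.

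We show that this restriction can exclude the very mechanisms being sought, and we locate the discount factor at which it starts to do so. Our players have independent Markov types on compact convex sets of any dimension, with smooth positive transition densities that do not depend on actions. We attach to each transition kernel an *expansion rate* $\rho$. For a generic kernel (Theorem 1), the following dichotomy holds for the discount factor $\delta$.

- If $\delta\rho<1$, history-dependent transfers implement no stationary decision rule that static transfers cannot implement, with or without budget balance (Theorem 2).
- If $\delta\rho>1$, a static mechanism can be made exactly incentive compatible whenever its first-order incentive error is small relative to its second-order cost of lying. The correction uses small zero-sum side payments and leaves the allocation unchanged (Theorem 3).

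Our main result, Theorem 4, applies this to public good and exchange economies with smooth, strongly concave valuations that satisfy a sorting condition. Below the threshold, the three properties are incompatible at every population size for generic private values. Above it, they hold exactly in every sufficiently large economy. In exchange, the mechanism is also individually rational and permits values that depend on the average type. Theorem 5 turns to bilateral trade of an indivisible good, and shows that the impossibility holds across all our environments exactly when $\delta\le 1/2$.

The mechanisms rest on one idea. A small incentive to lie today can be cancelled by a bet on the same player's report tomorrow, priced at the odds implied by today's report. This bet distorts tomorrow's incentives, so another bet is needed, and so on. The required stake changes at the rate $1/(\delta\rho)$, and above the threshold it stays bounded forever.

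The closest work on the negative side is the payoff equivalence theorem of Pavan, Segal and Toikka (2014); see also Skrzypacz and Toikka (2015). They assume that discounted impulse responses are summable. For scalar types, $\rho$ is the growth rate of expected absolute impulse responses, and the first case of Theorem 2 is a variant of their argument. Our contribution is the converse, its generic sharpness in all dimensions, and its consequences for budget balance.

On the positive side, the use of bets goes back to Crémer and McLean (1988). Gorelkina (2014), Liu (2018) and Noda (2019) test a report against later reports of *other* players, which requires correlation across players. We have no such correlation. Hörner, Mu and Vieille (2017) study statistical tests of a player's own reports from a finite Markov chain. Our recursion is a self-generation argument in the sense of Abreu, Pearce and Stacchetti (1990). The approximately truthful mechanisms that we correct are those of Green, Kohlberg and Laffont (1976) and Roberts and Postlewaite (1976).

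Section 2 describes the model and the expansion rate. Section 3 proves the dichotomy, Section 4 derives the budget balance results, and Section 5 concludes.

## 2 The Model

### 2.1. The environment

There are $n\ge2$ players and periods $t=0,1,\ldots$. The type $\theta_i^t$ of player $i$ lies in a compact convex set $\Theta_i\subset\mathbb R^{k_i}$ with nonempty interior, and $\Theta=\prod_i\Theta_i$. In each period an action $a^t$ is chosen from a Borel space $A$, and player $i$ pays $z_i^t$. His total payoff is
$$\sum_{t=0}^\infty\delta^t\bigl(v_i(\theta^t,a^t)-z_i^t\bigr),\qquad 0<\delta<1,$$
where $v_i$ is Borel. Values are *private* if $v_i$ does not depend on $\theta_{-i}$.

For a type space $X$, let $\mathcal P(X)$ be the set of strictly positive transition densities $p(x'|x)$ of class $C^2$ on $X\times X$, with the $C^2$ topology. We call them *kernels* and write
$$Ps(x)=\int_X s(x')p(x'|x)\,dx'.$$
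Player $i$'s type follows a kernel $p_i\in\mathcal P(\Theta_i)$, independently of actions and of the other types. We write $\mathbf P$ for the transition operator of the whole profile.

The space $\mathcal P(X)$ is open in a closed affine subspace of a Banach space, so it is a Baire space. A property is *generic* if it holds on a countable intersection of open dense sets. Let $\operatorname{osc}s=\sup s-\inf s$. Since a kernel is bounded away from zero, there is $\gamma<1$ such that
$$\operatorname{osc}Ps\le\gamma\operatorname{osc}s\quad\text{for all bounded Borel } s.\tag{1}$$

When player $i$ is fixed, we write $X=\Theta_i$ and $P=P_i$. His true type is then $x$, his report is $r$, and the profile of the others is $y$.

### 2.2. Mechanisms

A *decision rule* is a Borel map $a:\Theta\to A$, applied in every period to the current reports. We assume that, for actions in its range, $v_i$ is bounded and is differentiable in $\theta_i$ with a uniformly bounded gradient. Put $w(\theta)=\sum_iv_i(\theta,a(\theta))$.

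A *mechanism* consists of a decision rule and Borel transfers $z_i^t$ that may depend on all reports up to and including period $t$. We require $\sum_t\delta^t\sup|z_i^t|<\infty$. All the mechanisms that we construct have uniformly bounded transfers. Let $h$ be a history of past reports. Let $U_i(h,\theta)$ be $i$'s total payoff from then on, in current value, when the current profile is $\theta$ and everyone is truthful.

**Definition 1.** A mechanism is *periodic ex-post incentive compatible* if, for all $i,h,x,r,y$,
$$U_i(h,x,y)\ge v_i(x,y,a(r,y))-z_i(h,r,y)+\delta\,\bigl[\mathbf PU_i((h,r,y),\cdot)\bigr](x,y).\tag{2}$$
It is *outcome efficient* if $a(\theta)$ maximizes $\sum_iv_i(\theta,\cdot)$ for all $\theta$. It is *budget balanced* if $\sum_iz_i^t=0$ after every sequence of reports. It is *first best* if it has all three properties. In a trading problem, it is *individually rational* if $U_i(h,\theta)$ is never below $i$'s total payoff from permanent no-trade.

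Payoffs in the distant future vanish uniformly, so (2) also rules out deviations in many or all periods.

A *static mechanism* $(a,\bar z)$ has bounded Borel transfers that depend only on current reports. Its one-period gain from lying is
$$G_i(x,r,y)=\bigl[v_i(x,y,a(r,y))-\bar z_i(r,y)\bigr]-\bigl[v_i(x,y,a(x,y))-\bar z_i(x,y)\bigr].$$
It is ex-post incentive compatible if every $G_i\le0$.

### 2.3. The expansion rate

A *gauge* is a continuous function $F:X\times\mathbb R^k\to[0,\infty)$ such that each $F(x,\cdot)$ is a seminorm. It is *positive* if each $F(x,\cdot)$ is a norm. Put $\|F\|=\max_{x\in X,|\xi|=1}F(x,\xi)$, and let $N(x,\xi)=|\xi|$ be the Euclidean gauge.

Let $\mathcal L(F)$ be the set of Lipschitz functions $s$ on $X$ such that $|\nabla s(x)\cdot\xi|\le F(x,\xi)$ for almost all $x$ and all $\xi$. Define
$$T_pF(x,\xi)=\sup_{s\in\mathcal L(F)}\nabla Ps(x)\cdot\xi .$$
Thus $T_pF$ is the largest marginal incentive that a bet can provide today if the marginal distortion it causes tomorrow is limited to $F$.

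The fields $\nabla Ps$ with $s\in\mathcal L(F)$ are bounded and Lipschitz, with constants proportional to $\|F\|$. Hence $T_pF$ is a gauge. The map $T=T_p$ is monotone and positively homogeneous, so $\|T^{t+u}N\|\le\|T^tN\|\,\|T^uN\|$.

**Definition 2.** The *upper* and *lower expansion rates* of $p$ are
$$\rho(p)=\lim_{t\to\infty}\|T^tN\|^{1/t}=\inf_{t\ge1}\|T^tN\|^{1/t},$$
$$\underline\rho(p)=\sup\{\lambda\ge0: TF\ge\lambda F\text{ for some positive gauge }F\}.$$
The kernel is *regular* if the two rates coincide. Its *critical discount factor* is then $1/\rho(p)\in(0,\infty]$.

These rates are a cone spectral radius and a lower Collatz–Wielandt number, as in nonlinear Perron–Frobenius theory (Akian, Gaubert and Nussbaum 2011). The operator $T$ is an infinitesimal form of the transport distance between transition laws used by Ollivier (2009).

**Lemma 1.** *Let $F$ be a gauge and $p\in\mathcal P(X)$.*

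*(i) A function $s$ belongs to $\mathcal L(F)$ if and only if $|s(x)-s(r)|\le\int_0^1F(r+u(x-r),x-r)\,du$ for all $x,r$. In particular, $\mathcal L(F)$ is closed under averaging and is compact in the uniform norm modulo constants.*

*(ii) If $F$ is positive, the $C^\infty$ members of $\mathcal L(F)$ are uniformly dense in it.*

*(iii) If $p_m\to p$ and $F_m$ are gauges with $F_m\le F+o(1)N$, then $T_{p_m}F_m\le T_pF+o(1)N$.*

*(iv) If $0<\lambda<\rho(p)$, some nonzero gauge $F'$ satisfies $T_pF'\ge\lambda F'$.*

The proof is in the appendix. The gauge in (iv) may vanish in some directions, whereas our mechanisms need a positive one. The next theorem shows that this obstacle is exceptional.

**Theorem 1.** *(a) We have $\underline\rho\le\rho$. The function $\rho$ is upper semicontinuous and $\underline\rho$ is lower semicontinuous. In every dimension, a generic kernel is regular.*

*(b) Let $X$ be an interval and let $\Pi(\cdot|x)$ be the distribution function of $p(\cdot|x)$. If there is no $x$ for which $\partial_x\Pi(\cdot|x)$ vanishes on an interval of positive length, then $p$ is regular. If $p$ is stochastically increasing, that is, $\partial_x\Pi\le0$, then $\rho(p)<1$.*

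Proof: (a) Let $F$ be positive with $T_pF\ge\lambda F$. Then $\lambda^tF\le T_p^tF\le\|F\|T_p^tN$, so $\lambda\le\rho(p)$. As $\tilde p\to p$ we have $T_{\tilde p}F\ge T_pF-o(1)N\ge(\lambda-o(1))F$, so $\underline\rho$ is lower semicontinuous. By Lemma 1(iii) and induction, each $\|T_p^tN\|$ is upper semicontinuous in $p$. Hence so is $\rho$.

The sets $O_m=\{\rho-\underline\rho<1/m\}$ are therefore open, and it remains to show that they are dense. Polynomial kernels are dense: approximate a kernel in $C^2$ by a polynomial, and add a polynomial in $x$ to restore unit mass. So let $p$ be polynomial. If $\rho(p)=0$, then $p\in O_m$. Otherwise fix $0<\lambda<\rho(p)$ and $0<\eta<1$, and take $F\ne0$ with $T_pF\ge\lambda F$.

Since $T_pF\ne0$, the set $\mathcal L(F)$ contains a nonconstant function. It also contains small multiples of all powers of that function, so its span is infinite-dimensional. On the other hand, $P$ has finite rank. Thus
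$$\mathcal K=\{\nabla Ps:s\in\mathcal L(F)\}$$
is a compact, convex, symmetric subset of a finite-dimensional space. Choose a finite set $S_0\subset\mathcal L(F)$ such that the convex hull of $\{\nabla Ps:s\in S_0\}$ contains $(1-\eta)\mathcal K$. Next choose $e_1,\ldots,e_k\in\mathcal L(F)$ that satisfy $Pe_j=0$ and are linearly independent modulo the span of $S_0\cup\{1\}$.

No nonzero continuous function is orthogonal to all polynomials. Hence there are polynomials $\mu_1,\ldots,\mu_k$ that are orthogonal to $S_0\cup\{1\}$ and satisfy $\int e_l\mu_j=\mathbf 1_{\{l=j\}}$. For small $\epsilon>0$,
$$\tilde p(x'|x)=p(x'|x)+\epsilon\sum_{j=1}^kx_j\mu_j(x')$$
is a kernel. Its operator satisfies $\tilde Ps=Ps$ on $S_0$ and $\tilde Pe_j=\epsilon x_j$. The gauge $H=T_{\tilde p}F$ therefore satisfies
$$H\ge(1-\eta)T_pF\ge(1-\eta)\lambda F,\qquad H(x,\xi)\ge\epsilon\max_j|\xi_j|.$$
The second inequality makes $H$ positive. Applying $T_{\tilde p}$ to the first gives $T_{\tilde p}H\ge(1-\eta)\lambda H$. Hence $\underline\rho(\tilde p)\ge(1-\eta)\lambda$. Take $(1-\eta)\lambda$ close to $\rho(p)$ and then $\epsilon$ small. By the upper semicontinuity of $\rho$, we obtain members of $O_m$ arbitrarily close to $p$.

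(b) A gauge now has the form $f(x)|\xi|$. Integration by parts gives $(Ps)'(x)=-\int s'(x')\,\partial_x\Pi(x'|x)\,dx'$, so
$$Tf(x)=\int f(x')\,|\partial_x\Pi(x'|x)|\,dx'.\tag{3}$$
Under the first hypothesis, $Tf$ is positive whenever $f\ne0$. If $Tf\ge\lambda f$, then $T(Tf)\ge\lambda Tf$. Lemma 1(iv) thus gives $\underline\rho=\rho$. Under the second hypothesis, $T^t1=(P^t\mathrm{id})'$. This is at most a constant times $\operatorname{osc}P^{t-1}\mathrm{id}$, which is $O(\gamma^t)$ by (1). *Q.E.D.*

The one-period impulse response of Pavan, Segal and Toikka (2014) is $-\partial_x\Pi/p$. By (3), $T^t1$ is the expected absolute impulse response at horizon $t$.

**Example 1.** Let $X=[0,1]$ and $p(x'|x)=1+\beta\cos2\pi(x'-mx)$, where $0<\beta<1$ and $m>0$. Then
$$\partial_x\Pi(x'|x)=\beta m\,[\cos2\pi mx-\cos2\pi(x'-mx)].$$
The kernel is regular. The function $T1$ lies between $2\beta m/\pi$ and $\beta m$, and hence so does $\rho$. For any $\delta>0$, we can thus have $\delta\underline\rho>1$ with a density uniformly close to that of independent uniform draws. The product of $k$ copies of this kernel also has $\underline\rho\ge2\beta m/\pi$, as one sees from the gauge $\sum_j|\xi_j|$ and additively separable $s$. By Theorem 1, the condition $\delta\underline\rho>1$ defines a nonempty open set of kernels on $[0,1]^k$ for every $k$ and $\delta$.

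## 3 The Threshold Results

We first show that a designer below the threshold gains nothing from the history of reports.

**Theorem 2.** *Consider a periodic ex-post incentive compatible mechanism with decision rule $a$. Assume that either (a) $\delta\rho(p_i)<1$ for every $i$, or (b) $a$ takes at most $1/\delta$ values. Then $U_i(h,\theta)-U_i(\emptyset,\theta)$ does not depend on $\theta_i$. Moreover, the payoffs $U_i(\emptyset,\cdot)$ are obtained by repeating an ex-post incentive compatible static mechanism $(a,\bar z)$, which is budget balanced if the given mechanism is.*

Proof: Fix $i$ and omit its subscript. Put
$$\bar U_{h,r,y}(x')=\int U((h,r,y),x',y')\,p_{-i}(y'|y)\,dy'.$$
Condition (2) is an equality for type $r$. Subtracting this equality gives
$$U(h,x,y)-U(h,r,y)\ge v(x,y,a(r,y))-v(r,y,a(r,y))+\delta\bigl[P\bar U_{h,r,y}(x)-P\bar U_{h,r,y}(r)\bigr].\tag{4}$$

Let $\omega_t$ be the supremum of $\operatorname{osc}U(h,\cdot,y)$ over $y$ and histories of length $t$. By (4), $\omega_t\le C+\delta\omega_{t+1}$ for a constant $C$. Since $\delta^t\omega_t\to0$, we get $\omega_t\le C/(1-\delta)$. Using (4) again, with the smoothness of the kernel, we see that the functions $U(h,\cdot,y)$ have a common Lipschitz constant.

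Let $\mathcal D$ be the set of all differences $D=U(h,\cdot,y)-U(h',\cdot,y)$, where $h$ and $h'$ may have different lengths. We claim that its members are constant.

In case (a), suppose that $\mathcal D\subset\mathcal L(F)$. At an interior point $r$ where $U(h,\cdot,y)$ is differentiable, (4) implies
$$\nabla U(h,r,y)=\nabla_xv(r,y,a(r,y))+\delta\nabla P\bar U_{h,r,y}(r).$$
Hence $\nabla D(r)=\delta\nabla P(\bar U_{h,r,y}-\bar U_{h',r,y})(r)$ for almost all $r$. The function in parentheses is an average of members of $\mathcal D$, so it lies in $\mathcal L(F)$. It follows that $\mathcal D\subset\mathcal L(\delta TF)$. Starting from a multiple of $N$ and iterating proves the claim, because $\delta^t\|T^tN\|\to0$.

In case (b), let $\omega=\sup_{D\in\mathcal D}\operatorname{osc}D$. Suppose that $a(x,y)=a(r,y)$. Write (4) at $h'$, write it at $h$ with $x$ and $r$ interchanged, and add. The valuations cancel. With $g=\bar U_{h,x,y}-\bar U_{h',r,y}$, we obtain from (1)
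$$D(x)-D(r)\le\delta[Pg(x)-Pg(r)]\le\delta\gamma\omega .$$
The interval $D(X)$ is thus covered by at most $1/\delta$ sets of diameter at most $\delta\gamma\omega$. So $\omega\le\gamma\omega$, and $\omega=0$.

Now put $u_i=U_i(\emptyset,\cdot)-\delta\mathbf PU_i(\emptyset,\cdot)$. By the claim, (4) at $h=\emptyset$ becomes
$$u_i(x,y)-u_i(r,y)\ge v_i(x,y,a(r,y))-v_i(r,y,a(r,y)).\tag{5}$$
This is ex-post incentive compatibility for the static transfers $\bar z_i(\theta)=v_i(\theta,a(\theta))-u_i(\theta)$. Their repetition yields $\sum_t\delta^t\mathbf P^tu_i=U_i(\emptyset,\cdot)$. Finally, budget balance gives $\sum_iU_i(\emptyset,\cdot)=\sum_t\delta^t\mathbf P^tw$. Then $\sum_iu_i=w$, so $\sum_i\bar z_i=0$. *Q.E.D.*

The classical argument of Holmström (1979) and Walker (1980) now applies.

**Corollary 1.** *Assume private values and either hypothesis of Theorem 2. If a first-best mechanism exists, then for all $\theta,\theta'\in\Theta$,*
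$$\sum_{J\subset\{1,\ldots,n\}}(-1)^{|J|}\,w(\theta_J,\theta'_{-J})=0.\tag{6}$$

Proof: By outcome efficiency, (5) also holds with $w$ in place of $u_i$. Both functions are Lipschitz in $\theta_i$, with gradient $\nabla_xv_i(\theta_i,a(\theta))$ almost everywhere. Hence $w-u_i=\phi_i(\theta_{-i})$, which is the Groves form. Budget balance gives $(n-1)w=\sum_i\phi_i$, and the alternating sum in (6) annihilates each $\phi_i$. *Q.E.D.*

We turn to the other side of the threshold. The next lemma builds a mechanism from sets of bets that can be renewed indefinitely.

**Lemma 2.** *Let $(a,\bar z)$ be a static mechanism. For each $i$, let $S_i$ be a nonempty compact subset of a finite-dimensional space of continuous functions on $\Theta_i$, with members bounded in absolute value by $M$. Suppose that a Borel map $(s,r,y)\mapsto s'$ from $S_i\times\Theta$ to $S_i$ satisfies*
$$G_i(x,r,y)+s(x)-s(r)\le\delta\,[P_is'(x)-P_is'(r)]\quad\text{for all }x.\tag{7}$$
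*Then there is a periodic ex-post incentive compatible mechanism with decision rule $a$ and with $\sum_iz_i^t=\sum_i\bar z_i(r^t)$. Its transfers are within $4M$, and its total payoffs within $2M$, of those of the repeated static mechanism.*

Proof: Choose any $s_i^0\in S_i$, and let $s_i^{t+1}$ be the image of $(s_i^t,r^t)$ under the given map. Define
$$\zeta_i^t=s_i^t(r_i^t)-\delta P_is_i^{t+1}(r_i^t),\qquad z_i^t=\bar z_i(r^t)+\zeta_i^t-\frac1{n-1}\sum_{j\ne i}\zeta_j^t.$$
That is, each player settles his old bet and receives the fair price of a new one. The other players take the opposite side. The added payments sum to zero and are bounded by $4M$.

If $j$ is truthful from period $t$ on, the expected discounted sum of his payments $\zeta_j$ telescopes to $s_j^t(\theta_j^t)$, whatever the others report. Let $V_i$ be the truthful total payoff in the repeated static mechanism. Then
$$U_i(h,\theta)=V_i(\theta)-s_i^t(\theta_i)+\frac1{n-1}\sum_{j\ne i}s_j^t(\theta_j).$$
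Substituting this into (2), the right side minus the left side equals
$$G_i(x,r,y)+s_i^t(x)-s_i^t(r)-\delta\,[P_is_i^{t+1}(x)-P_is_i^{t+1}(r)].$$
This is nonpositive by (7). *Q.E.D.*

**Definition 3.** For $\epsilon,\kappa>0$, a static mechanism is *$(\epsilon,\kappa)$-truthful* if there are Borel vectors $b_i(r,y)$ with $|b_i|\le\epsilon$ such that
$$G_i(x,r,y)\le b_i(r,y)\cdot(x-r)-\kappa|x-r|^2\quad\text{for all }i,x,r,y.$$

In such a mechanism, every interior type may have a profitable lie.

**Theorem 3.** *Assume that $\delta\underline\rho(p_i)>1$ for every $i$. There is a constant $K=\max_iK(p_i,\delta)$, not otherwise dependent on $n$ or on the valuations, with the following property. If a static mechanism is $(\epsilon,\kappa)$-truthful and $K\epsilon\le\kappa$, then some periodic ex-post incentive compatible mechanism has the same decision rule and the same sum of transfers after every sequence of reports. Its transfers and total payoffs are within $K\epsilon$ of those of the repeated static mechanism.*

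Proof: Fix $i$. Take a positive gauge $F$ with $TF\ge\lambda F$ and $\delta\lambda>1$. For each $r\in X$ and unit vector $\xi$, some $s\in\mathcal L(F)$ satisfies $\delta\nabla Ps(r)\cdot\xi>F(r,\xi)$. By Lemma 1(ii) we may take $s$ smooth. The inequality persists near $(r,\xi)$. By compactness, there are smooth $s_1,\ldots,s_m\in\mathcal L(F)$ and $c>0$ such that
$$\max_l\ \delta\nabla Ps_l(r)\cdot\xi\ge F(r,\xi)+c|\xi|\quad\text{for all }r,\xi.\tag{8}$$

Let $S$ be the convex hull of $s_1,\ldots,s_m$. If $s\in S$ and $|b|\le c$, then $(\nabla s(r)+b)\cdot\xi$ is at most the right side of (8) for every $\xi$. By the separating hyperplane theorem, some $s'\in S$ satisfies
$$\delta\nabla Ps'(r)=\nabla s(r)+b.\tag{9}$$
Put $S_i=(\epsilon/c)S$. Then (9) has a solution in $S_i$ whenever $s\in S_i$ and $|b|\le\epsilon$. The solution correspondence has a closed graph and compact convex values. Its element of least Euclidean norm, in fixed coordinates, is thus a Borel selection. We use this selection with $b=b_i(r,y)$.

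The members of $S_i$ and their images under $P$ have $C^2$ norms at most a constant times $\epsilon$. The constant depends only on $p_i$ and $\delta$. For a suitable $K(p_i,\delta)$, Taylor's theorem and (9) therefore give
$$s(x)-s(r)-\delta[Ps'(x)-Ps'(r)]\le-b\cdot(x-r)+K(p_i,\delta)\,\epsilon\,|x-r|^2.$$
Adding the inequality of Definition 3 yields (7). Enlarge $K(p_i,\delta)$ so that the members of $S_i$ are bounded by $K(p_i,\delta)\epsilon/4$, and apply Lemma 2. *Q.E.D.*

The mechanism needs to remember only one finite-dimensional portfolio per player. Some memory is essential: in our environment, a mechanism with stationary transfers, as studied by Yoon (2020), is a repeated static mechanism.

## 4 The Budget Balance Results

### 4.1. Public goods and exchange

Let all players have the same type space $X$ and kernel $p$, and let $\bar\theta=\frac1n\sum_i\theta_i$. Preferences are described by a function $v(x,m,\alpha)$ of own type, average type and a bundle $\alpha\in\mathbb R^\ell$.

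**Assumption S.** The function $v$ is $C^4$ on $X\times X\times\mathbb R^\ell$. For some $c>0$ and all arguments, the eigenvalues of $v_{\alpha\alpha}$ are at most $-c$, and
$$|v_\alpha(x,m,\alpha)-v_\alpha(r,m,\alpha)|\ge c|x-r|.$$

The last inequality is the sorting condition: different types have different marginal valuations. We consider two economies.

- In the *public good economy*, $A=\mathbb R^\ell$ and $v$ does not depend on $m$. Player $i$'s valuation, net of an equal share of the cost, is $v(\theta_i,a)$.
- In the *exchange economy*, an action is a list of net trades $a_i\in\mathbb R^\ell$ with $\sum_ia_i=0$. Player $i$'s valuation is $v(\theta_i,\bar\theta,a_i)$.

Each economy has a unique outcome efficient decision rule. For genericity, we give the private-value functions that satisfy Assumption S the topology of uniform convergence of derivatives of orders zero to four. They form an open subset of a complete metric space.

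**Theorem 4.** *Let Assumption S hold.*

*(a) If $\delta\underline\rho(p)>1$, each economy has a first-best mechanism for all sufficiently large $n$. In the exchange economy, this mechanism is individually rational and its payments are within $O(1/n)$ of the Walrasian payments.*

*(b) Let $\delta\underline\rho(p)>1$, and fix $n\ge3$ and $x_0\in X$. The public good economy with valuation $v(x_0+\sigma(x-x_0),\alpha)$ has a first-best mechanism for all sufficiently small $\sigma>0$.*

*(c) If $\delta\rho(p)<1$, then for generic private-value $v$ neither economy has a first-best mechanism for any $n\ge2$.*

For a regular kernel, and hence for a generic one, parts (a) and (c) cover every discount factor except $1/\rho(p)$. The threshold is the same in both economies and does not depend on preferences. Part (b) shows that three players suffice when taste shocks are small.

The proof uses two facts about the static economies, both established in the appendix.

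**Lemma 3.** *Under Assumption S there are outcome efficient, budget balanced, $(\epsilon,\kappa)$-truthful static mechanisms with the following parameters, for some $c'>0$.*

*(i) In the public good economy with large $n$, $\epsilon=O(n^{-2})$ and $\kappa\ge c'/n$.*

*(ii) In the exchange economy with large $n$, the Walrasian mechanism has $\epsilon=O(n^{-1})$ and $\kappa\ge c'$. Its repetition gives truthful total payoffs at least $c'$ above those of permanent no-trade.*

*(iii) In the economy of Theorem 4(b) with small $\sigma$, $\epsilon=O(\sigma^3)$ and $\kappa\ge c'\sigma^2$.*

**Lemma 4.** *For generic private-value $v$ satisfying Assumption S, condition (6) fails in both economies for every $n\ge2$.*

**Proof of Theorem 4:** In each case of Lemma 3, $\epsilon/\kappa\to0$, while the constant $K$ of Theorem 3 stays fixed. Theorem 3 therefore gives the first-best mechanisms in (a) and (b). In the exchange economy it changes payments and total payoffs by $O(1/n)$, so individual rationality follows from Lemma 3(ii). Part (c) follows from Corollary 1 and Lemma 4. *Q.E.D.*

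The same threshold governs the integrability obstruction that Jehiel and Moldovanu (2001) found for multidimensional signals and interdependent values, as the next example shows.

**Example 2.** In the exchange economy, let $X=[0,1]^2$ and
$$v(x,m,\alpha)=(x+Qm)\cdot\alpha-|\alpha|^2/2,$$
where the matrix $Q$ is not symmetric. The efficient trade is $a_i=\theta_i-\bar\theta$. A static payoff satisfying (5) would have gradient $(I+Q^{\top}/n)(\theta_i-\bar\theta)$ in $\theta_i$ almost everywhere. This field has a nonsymmetric Jacobian, so it is not a gradient. If $\delta\rho(p)<1$, Theorem 2 thus excludes outcome efficient, periodic ex-post incentive compatible mechanisms for every $n\ge2$, even without budget balance. If $\delta\underline\rho(p)>1$, Theorem 4 provides one for all large $n$, and it is budget balanced and individually rational.

### 4.2. Bilateral trade

Divisible goods and a third player can both be dispensed with. In a *bilateral trade problem*, the type spaces are intervals, $A=\{0,1\}$, and
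$$v_1=aB(\theta_1),\qquad v_2=-aC(\theta_2).$$
The value $B$ and the cost $C$ are smooth with positive derivatives, and their ranges overlap in an interval of positive length.

**Theorem 5.** *(a) If $\delta\le1/2$, no bilateral trade problem has a first-best mechanism, whatever the kernels.*

*(b) For each $\delta>1/2$, there are a bilateral trade problem and a nonempty open set of buyer's kernels such that, for each of them and every seller's kernel, an individually rational first-best mechanism exists.*

In the problem constructed for (b), the range of costs is a short interval inside the range of values.

Proof: (a) Take two points $l<u$ in the overlap, and let value and cost each range over $\{l,u\}$. The surplus $w=(B-C)^+$ is nonzero at exactly one of the four profiles, so (6) fails. Corollary 1 applies under hypothesis (b) of Theorem 2.

(b) *The static mechanism.* Let $\Theta_1=[-2,2]$ and $\Theta_2=[-1,1]$. Let $\sigma$ be a smooth, odd, nondecreasing function on $\Theta_1$ that vanishes exactly on $[-1,1]$ and has $\sigma(2)=1$. Then $\tau=|\sigma|$ is also smooth. Put
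$$B(x)=\sigma(x)+\eta x,\qquad C(y)=\eta y,$$
with $\eta>0$ to be chosen. (Adding a constant to value, cost and price makes them positive.) It is efficient to trade exactly when $x\ge y$.

When the buyer reports $r$, let him pay the seller $a\eta r+f$, where $a$ is the trade decision and $f$ is a fixed fee. The seller cannot affect the price, so $G_2\le0$, and we take $S_2=\{0\}$. For the buyer, with $a=a(r,y)$,
$$G_1(x,r,y)=-\Delta(x)+a\eta(x-r),\qquad\text{where }\Delta=\sigma^+-a\sigma\ge0.$$
Note that $\Delta(r)=0$ and $\sigma=(2a-1)(\tau-2\Delta)$.

*The kernel.* Since $1/\delta<2$, there are smooth positive densities $\nu_+$ and $\nu_-$ with
$$\lambda=\int\sigma\,(\nu_+-\nu_-)>1/\delta.$$
The functions $1,\sigma,\tau^2,\tau^3,\tau^4$ are linearly independent. Choose polynomials $\mu_1,\mu_2$ that are orthogonal to $1,\sigma,\tau^2$ and satisfy $\int\tau^{l+2}\mu_j=\mathbf 1_{\{l=j\}}$ for $l,j\in\{1,2\}$. Fix $\epsilon>0$ so small that
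$$p(x'|x)=\tau(x)\nu_+(x')+(1-\tau(x))\nu_-(x')+\epsilon\bigl[x\mu_1(x')+\tfrac14x^2\mu_2(x')\bigr]$$
is a kernel.

*The bets.* For $|\alpha|\le1/6$, the function $g_\alpha(u)=-u^2+\alpha u^3+u^4/12$ is concave on $[0,1]$, and its slope is at most 3 in absolute value. Put $\psi=(\delta\lambda-1)/6$ and
$$S=\{s_{\alpha\beta}=\beta\sigma+\psi\,g_\alpha(\tau):\ |\alpha|\le1/6,\ |\beta|\le1\}.$$
The number $c_\alpha=\int g_\alpha(\tau)(\nu_+-\nu_-)$ is affine in $\alpha$, and $|c_\alpha|\le3$. With $\kappa=\delta\psi\epsilon/12$,
$$\delta Ps_{\alpha\beta}(x)=\text{constant}+\delta(\lambda\beta+\psi c_\alpha)\tau(x)+\kappa\,(12\alpha x+x^2/4).\tag{10}$$

Fix $s=s_{\alpha\beta}$ and reports $(r,y)$. Put $L=(2a-1)\beta+\psi g_\alpha'(\tau(r))$, so that $|L|\le1+3\psi$. The identity for $\sigma$ and the concavity of $g_\alpha$ give
$$s(x)-s(r)\le L\,[\tau(x)-\tau(r)]+2\Delta(x).\tag{11}$$
For $|\alpha'|\le1/6$, put $\beta'=(L/\delta-\psi c_{\alpha'})/\lambda$. Then $|\beta'|\le(1+6\psi)/(\delta\lambda)=1$, so $s'=s_{\alpha'\beta'}$ lies in $S$. By (10), the function $\delta Ps'-L\tau$ has second derivative $\kappa/2$. Its slope at $r$ is at least $\kappa$ when $\alpha'=1/6$, and at most $-\kappa$ when $\alpha'=-1/6$.

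Now let the buyer's kernel $\tilde p$ lie in a small neighborhood of $p$. Since $S$ is uniformly bounded, the neighborhood can be chosen independently of $(s,r,y)$ so that the following hold. The function $\phi=\delta\tilde Ps'-L\tau$ is convex. Its slope at $r$ is at least $\kappa/2$ when $\alpha'=1/6$, and at most $-\kappa/2$ when $\alpha'=-1/6$.

That slope is affine in $\alpha'$. Hence it equals $a\kappa/2$ for a unique $\alpha'\in[-1/6,1/6]$, which is Borel in $(s,r,y)$. For this choice, convexity and (11) give
$$\delta[\tilde Ps'(x)-\tilde Ps'(r)]\ge s(x)-s(r)-2\Delta(x)+\tfrac12a\kappa(x-r).$$
Multiply by any $\chi\in(0,1/2]$, and set $\eta=\chi\kappa/2$ and $S_1=\chi S$. Since $\Delta\ge0$, we obtain (7). Lemma 2 provides a first-best mechanism.

*Participation.* Shrinking the neighborhood if necessary, we have $\tilde P\sigma^+\ge c_0>0$ throughout it. The truthful static payoffs are $\sigma(x)^+-f$ for the buyer and at least $f$ for the seller. With $f=\delta c_0/2$, both total payoffs in the repeated static mechanism are at least $f$. The bets change them by $O(\chi)$, so a small $\chi$ gives individual rationality. *Q.E.D.*

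## 5 Conclusion

For a generic smooth type process that is unaffected by actions, a single number determines whether the classical budget balance impossibility survives in large economies satisfying Assumption S. Below the critical discount factor, the restriction to Groves mechanisms is justified. This includes every discount factor when types are scalar and stochastically increasing. Above it, a player's future reports can be used to verify his present ones, and the first best is attained exactly.

We have not settled the critical discount factor itself, or the range between the two rates for a kernel that is not regular. Also open are transitions that depend on actions, small economies with large shocks, and bilateral trade with identical ranges of values and costs.

## Appendix

**Proof of Lemma 1:** (i) and (ii). Let $\varphi$ be a smooth probability density with compact support in the interior of $X$. For $s\in\mathcal L(F)$ and $0<\eta<1$, put
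$$s_\eta(x)=\int s((1-\eta)x+\eta u)\varphi(u)\,du.$$
This function is smooth and tends to $s$ uniformly as $\eta\to0$. By the uniform continuity of $F$ on unit vectors, $|\nabla s_\eta(x)\cdot\xi|\le F(x,\xi)+o(1)|\xi|$. Integrating along a segment and letting $\eta\to0$ gives the inequality in (i). The converse follows by differentiation, and compactness follows from the Arzelà–Ascoli theorem. If $F$ is positive, then $s_\eta\in\mathcal L((1+o(1))F)$. Rescaling proves (ii).

(iii) Suppose not. Along a subsequence there are $c>0$, points $x_m$, unit vectors $\xi_m$ and functions $s_m\in\mathcal L(F_m)$ with
$$\nabla P_ms_m(x_m)\cdot\xi_m\ge T_pF(x_m,\xi_m)+c.$$
Normalize the $s_m$ to vanish at a fixed point. Along a further subsequence, $(x_m,\xi_m)\to(x,\xi)$ and $s_m\to s$ uniformly. By (i), $s\in\mathcal L(F)$. In the limit, $\nabla Ps(x)\cdot\xi\ge T_pF(x,\xi)+c$, a contradiction.

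(iv) Put $H_m=\max_{0\le t\le m}\lambda^{-t}T^tN$. Then $\|H_m\|\ge(\rho/\lambda)^m\to\infty$. By monotonicity and homogeneity, $\lambda H_m\le TH_m+\lambda N$. Let $F_m=H_m/\|H_m\|$. The gauges $TF_m$ are bounded and equi-Lipschitz on unit vectors, so a subsequence converges to a gauge $F'$. Along it,
$$\lambda F_m\le TF_m+o(1)N\le F'+o(1)N.$$
Hence $\|F'\|\ge\lambda$. By (iii), $\lambda TF_m\le TF'+o(1)N$, and in the limit $\lambda F'\le TF'$. *Q.E.D.*

**Proof of Lemma 3:** We use one observation in all three cases. Suppose that, given $y$, the payoff of type $x$ from report $r$ is $u(x,r)+e(x,r)$, where
$$u(x,r)\le u(x,x)-\kappa|x-r|^2$$
and the first and second derivatives of $e$ have norm at most $\epsilon<\kappa/2$. The function $x\mapsto e(x,r)-e(x,x)$ vanishes at $r$ and has gradient $-\nabla_re(r,r)$ there. Its Hessian has norm at most $3\epsilon$. The mechanism is therefore $(\epsilon,\kappa-2\epsilon)$-truthful. Below, "derivatives" means derivatives of the first and second order, and all estimates are uniform over players and profiles.

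(i) For a player $j$ and $\tau\in[0,1]$, let $a^{j\tau}(\theta)$ solve
$$\frac1n\Bigl[\sum_{l\ne j}v_\alpha(\theta_l,a)+\tau v_\alpha(\theta_j,a)\Bigr]=0.$$
The efficient action is $a^{j1}$. Let $H$ be the negative of the Jacobian of the left side in $a$, evaluated at $a^{j\tau}$. By strong concavity, the eigenvalues of $H$ are at least $c/2$, and all $a^{j\tau}$ lie in a ball independent of $n$. By implicit differentiation, the derivatives of $a^{j\tau}$ and $H$ in any one $\theta_i$ are $O(1/n)$.

Put $g=v_\alpha(\theta_j,a^{j\tau})$. Then $\partial_\tau a^{j\tau}=H^{-1}g/n$, and the pivot tax of $j$ is
$$t_j=\sum_{l\ne j}\bigl[v(\theta_l,a^{j0})-v(\theta_l,a^{j1})\bigr]=\frac1n\int_0^1\tau\,g^{\top}H^{-1}g\,d\tau .$$
Its derivatives in $\theta_i$ are $O(1/n)$ if $i=j$ and $O(n^{-2})$ otherwise. Let $\bar z_i=t_i-\frac1n\sum_jt_j$, which is balanced. Take $e$ to be the rebate $\frac1n\sum_jt_j$. Its derivatives in $i$'s report are $O(n^{-2})$.

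Take $u$ to be the payoff in the pivot mechanism. The loss from lying then equals the loss of welfare, which is at least $\frac{nc}2|a(x,y)-a(r,y)|^2$. The gradient of true average welfare vanishes at $a(x,y)$. At $a(r,y)$ its norm is at least $c|x-r|/n$, by the sorting condition. This gradient is Lipschitz on the ball, uniformly in $n$. Hence $|a(x,y)-a(r,y)|$ is at least a positive constant times $|x-r|/n$, and the loss is at least a positive constant times $|x-r|^2/n$.

(ii) Let $d(x,m,q)$ maximize $v(x,m,\alpha)-q\cdot\alpha$. This demand function is $C^3$, with $d_q=v_{\alpha\alpha}^{-1}$. The efficient trades are $a_i=d(\theta_i,\bar\theta,q)$, where the price $q=q(\theta)$ solves $\frac1n\sum_id(\theta_i,\bar\theta,q)=0$. The Walrasian payments $\bar z_i=q\cdot a_i$ are balanced.

Strong concavity gives $(v_\alpha(\theta_i,\bar\theta,0)-q)\cdot a_i\ge c|a_i|^2$. Summing over $i$ eliminates $q$ and shows that some $|a_i|$ is at most $\max|v_\alpha(\cdot,\cdot,0)|/c$. Hence $q$, and then every trade, is bounded independently of $n$. On this bounded range $d_q$ is uniformly negative definite. By implicit differentiation, the derivatives of $q$ in any one $\theta_i$ are $O(1/n)$. So are those of $\bar\theta$.

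The payoff of type $x$ from report $r$ is
$$v(x,m,d(r,m',q))-q\cdot d(r,m',q),$$
evaluated at $m=\bar\theta(x,y)$, $m'=\bar\theta(r,y)$ and $q=q(r,y)$. Let $u$ be this expression with $(m,m',q)$ frozen at their values for $x=r=x_0$, a fixed point of $X$. The expression is $C^3$ in its five arguments, so the remainder $e$ has derivatives $O(1/n)$.

Write $d(x)$ for demand at the frozen values. Then $u(x,x)-u(x,r)\ge\frac c2|d(x)-d(r)|^2$. The sorting condition and the first-order conditions give, for a constant $C_1$,
$$c|x-r|\le|v_\alpha(x,m,d(r))-v_\alpha(x,m,d(x))|\le C_1|d(x)-d(r)|.$$
This proves the bounds on $\epsilon$ and $\kappa$.

It also shows that $|a_i(x,y)-a_i(r,y)|\ge(c/C_1-O(1/n))|x-r|$. Since the kernel is bounded away from zero, the conditional expectation of next period's $|a_i|^2$ is bounded away from zero for large $n$. In every period, the truthful payoff exceeds the no-trade payoff by at least $\frac c2|a_i|^2$. The bound on total payoffs follows.

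(iii) Let $w$ be the maximal welfare of the unscaled economy, which is $C^3$, and put $\theta_0=(x_0,\ldots,x_0)$. The scaled economy has welfare $w^\sigma(\theta)=w(\theta_0+\sigma(\theta-\theta_0))$. This differs from its quadratic Taylor polynomial at $\theta_0$ by $O(\sigma^3)$ in the $C^2$ norm.

Since $n\ge3$, each monomial of that polynomial omits some player, as in Groves and Loeb (1975). So $n-1$ times the polynomial can be written as $\sum_i\phi_i(\theta_{-i})$. The Groves transfers $\phi_i-\sum_{j\ne i}v_j$ leave the surplus $\sum_i\phi_i-(n-1)w^\sigma$, which is $O(\sigma^3)$ in $C^2$. Rebate it equally. Let $e$ be the rebate and $u$ the Groves payoff. By the welfare estimate in (i), the loss from lying under $u$ is at least a positive constant times $\sigma^2|x-r|^2$. *Q.E.D.*

**Proof of Lemma 4:** Fix one of the economies, an integer $n\ge2$ and types $x\ne x'$. Let $w_j$ be the maximal welfare when $j$ players have type $x$ and the rest have type $x'$. Condition (6) requires
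$$\Lambda(v)=\sum_{j=0}^n(-1)^j\binom njw_j=0.$$
The function $\Lambda$ is continuous in $v$.

For $j\ge1$, let $\alpha_j$ be the efficient bundle of a player of type $x$ at the profile defining $w_j$. We have $\alpha_j\ne\alpha_n$ for $1\le j<n$. Otherwise both types would consume $\alpha_n$ (in exchange, $\alpha_n=0$). The first-order conditions would then give $v_\alpha(x,\alpha_n)=v_\alpha(x',\alpha_n)$, contrary to the sorting condition.

Choose a smooth function $\psi$ with compact support such that $\psi(x,\alpha_n)=1$, $\psi(x,\alpha_j)=0$ for $1\le j<n$, and $\psi(x',\cdot)=0$. By the envelope theorem, the derivative of $\Lambda(v+\epsilon\psi)$ at $\epsilon=0$ is $(-1)^nn\ne0$. Hence $\{\Lambda\ne0\}$ is open and dense. Intersect these sets over $n$ and over the two economies. *Q.E.D.*
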